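\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\hat{\mathcal{X}}}
\newcommand{\Dic}{\mathcal{D}}
\newcommand{\Cod}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\lb}{\bar\lambda}

\title{Minimax Variable-to-Fixed Length Lossy Compression\\ of Memoryless Sources with Bounded Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax redundancy of $D$-semifaithful variable-to-fixed length codes with $M$ codewords over a reproduction alphabet of $K$ letters. The worst case is taken over all finite-alphabet memoryless sources and all $[0,1]$-valued distortion measures with a zero in every row, at a fixed level $0<D<1-1/K$. No smoothness is assumed. The redundancy is asymptotic to $(1+K/2)\Rm\log\log M/\log M$, where $\Rm$ is the largest rate-distortion function in the class. Fixed-to-variable length codes with $M$ codewords have worst-case redundancy $\Omega(1/\sqrt{\log M})$, so variable-length parsing improves the order of convergence. The same dictionary attains the optimal overflow exponent of every source in the class, at every rate where that exponent is continuous. The main tool is a uniform semiconcavity inequality for the square of the rate-distortion function.
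\end{abstract}

\section{Introduction}
We study variable-to-fixed (VF) length lossy coding of an i.i.d.\ stream $X_1X_2\cdots$ whose distribution $P$ is unknown. The encoder reads letters until it decides to end a phrase. It then sends the index of one of $M$ dictionary words. The code is $D$-semifaithful if this word is always within distortion $D$ of the phrase. Its rate is $\log M$ divided by the mean phrase length, and its redundancy is the excess of this rate over the rate-distortion function $R(P,D)$.

Lossless VF coding goes back to Tunstall \cite{tunstall}. Universal versions have optimal redundancy of order $\log\log M/\log M$ \cite{kt,tw,vkv}; see \cite{irikosut} for the $\epsilon$-coding rate. Fixed-to-variable (FV) length codes with $M$ codewords attain the same order. The advantages of VF codes found by Ziv \cite{ziv} and by Merhav and Neuhoff \cite{mn} concern sources with memory and large deviations, respectively.

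For $D$-semifaithful FV codes of blocklength $n$, the redundancy at a fixed regular source is of order $\log n/n$ \cite{yuspeed,zyw}. Fan \cite{fan} recently found the coefficient for a known source. When the source and the distortion measure are unknown to the decoder, the coefficient $1+K/2$ is achievable pointwise under regularity conditions \cite{mwud}, where $K$ is the size of the reproduction alphabet. None of these bounds can be made uniform. Mahmood and Wagner \cite{mw} proved that the worst-case redundancy over all memoryless sources and bounded distortion measures is of order $1/\sqrt n$, up to logarithmic factors, and that the lower bound holds even for a known source.

Less is known about lossy VF codes. Truong and Tan \cite{tt} studied their first-order rate for a known source. Iri \cite{iri} proposed a universal dictionary that covers the type classes at which the empirical lossy rate $nR(Q_{x^n},D)$ crosses a threshold, and gave a third-order upper bound on its $\epsilon$-coding rate. That bound assumes that $R(\cdot,D)$ has a bounded Hessian, and it has no converse. The assumption excludes the sources behind the lower bound of \cite{mw}. It thus remained open what a VF code can guarantee on the whole class of memoryless sources, and whether it can do better there than a block code.

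We answer both questions. Fix $0<D<1-1/K$. Over all finite-alphabet memoryless sources and all $[0,1]$-valued distortion measures with a zero in every row, the minimax redundancy of VF codes is
\begin{equation*}
\left(1+\frac K2+o(1)\right)\Rm\,\frac{\log\log M}{\log M},
\qquad \Rm=\log K-h(D)-D\log(K-1),
\end{equation*}
where $h$ is the binary entropy function. For FV codes with $M$ codewords it is at least $c/\sqrt{\log M}$. To guarantee redundancy $\eta$, a VF code therefore needs $\exp(O(\eta^{-1}\log\eta^{-1}))$ codewords, while an FV code needs $\exp(\Omega(\eta^{-2}))$. The gain is in dictionary size and not in delay, since our phrases can have length of order $\log^2M$. We also show that the bound on the distortion measure cannot be dropped.

The same dictionary is nearly optimal for the overflow criterion of \cite{mn,iri}. For every $t\le2\log^2M$, its probability of a phrase shorter than $t$ is at most $1+o(1)$ times that of any code whose dictionary is smaller by a suitable power of $\log M$, even a code designed for the true source. We also find the optimal overflow exponent at its continuity points.

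Thresholding the empirical lossy rate is the idea of \cite{iri}, but we use no result of that paper. The main new step is Lemma~\ref{lem:key}: although $R(\cdot,D)$ has corners, its \emph{square} is uniformly semiconcave. Roughly, the upward curvature of $R$ is at most of order $1/R$. A VF parser runs for about $\log M/R$ letters, and this cancels the factor $1/R$.

Sec.~\ref{sec:not} states the problem, Sec.~\ref{sec:code} describes the code, and Sec.~\ref{sec:main} states the results. The lemmas are in Sec.~\ref{sec:pre} and the theorems are proved in Sec.~\ref{sec:proof}. Sec.~\ref{sec:con} concludes. The two square-root lower bounds are proved in the appendices.

\section{Notations and Problem Statement}\label{sec:not}
Logarithms are natural, $z_+=\max(z,0)$, and $\KL$ denotes relative entropy. The reproduction alphabet is $\Y=\{1,\dots,K\}$ with $K\ge2$, and $0<D<1-1/K$ is fixed. We write
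\begin{gather*}
L=\log M,\qquad \kappa=1+\frac K2,\qquad \lb=\frac{\log K}{D},\\
\psi(\Delta)=h(\Delta)+\Delta\log(K-1),\qquad \Rm=\log K-\psi(D).
\end{gather*}
The symbols $c,C$ denote positive constants that may change between occurrences. Unless stated otherwise, they and the phrase ``$M$ large'' depend only on $K$ and $D$.

The source alphabet $\X$ is a finite set of any size. A distortion measure $d:\X\times\Y\to[0,\infty)$ is \emph{admissible} if
\[
d\le1\qquad\text{and}\qquad \min_y d(x,y)=0\ \text{ for every }x.
\]
Up to scaling, this is the class used in \cite{mw}. Distortion measures are admissible unless we say otherwise. Let
\[
B(x^n)=\Big\{y^n\in\Y^n:\sum_{i=1}^n d(x_i,y_i)\le nD\Big\},\qquad
R(P,D)=\min_{P_{Y|X}:\ \E d(X,Y)\le D}I(X;Y).
\]
A set of words \emph{covers} $x^n$ if it meets $B(x^n)$. The empirical distribution of $x^n$ is $Q_{x^n}$, and that of a type class $T$ is $Q_T$. The \emph{empirical lossy rate} is
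\[
\rho(x^n)=nR(Q_{x^n},D).
\]
We use the standard estimates for type classes and the continuity of $R(\cdot,D)$ \cite{ck}.

We always have $R(P,D)\le\Rm$. To see this, map each source letter to a reproduction letter of distortion zero, and pass the result through the $K$-ary symmetric channel with error probability $D$. Equality holds for the uniform source under Hamming distortion.

A \emph{VF code} consists of a dictionary $\Dic$ of at most $M$ nonempty words over $\Y$ and a \emph{parser} $\ell$. As in \cite{tt}, the parser is a stopping time: whether $\ell=n$ is determined by $x^n$. We require that $\Dic$ cover $x^{\ell}$ for every stream $x_1x_2\cdots$. In particular, $\ell$ is bounded. Stopping at the first match, as described in \cite{iri}, is one such rule. Our converses apply to it, but our code uses a different rule.

Successive phrases are i.i.d., so the long-run rate is $L/\E\ell$. The \emph{overflow probability} at rate $r$ is $\Pp(L/\ell>r)$, and the $\epsilon$-coding rate is the infimum of the $r$ for which it is at most $\epsilon$. The minimax redundancy is
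\begin{equation}\label{eq:minimax}
\mathrm{Red}_M(D)=\inf_{\Dic}\ \sup_{\X,\,d}\ \inf_{\ell}\ \sup_{P}\left(\frac{L}{\E\ell}-R(P,D)\right),
\end{equation}
where $\inf\emptyset=\infty$. Thus the encoder knows $d$ but not $P$, and the decoder knows neither.

\textbf{Problem Statement:} Find the asymptotics of $\mathrm{Red}_M(D)$, and of the smallest overflow probability, as $M\to\infty$.

\section{Code Construction}\label{sec:code}
Put
\[
N=\lceil2L^2\rceil,\qquad M_n=\left\lfloor\frac{M}{2Kn(1+\log N)}\right\rfloor\quad(1\le n<N).
\]
Let $\mu_n$ be the normalized maximum likelihood distribution on $\Y^n$:
\[
\mu_n(y^n)=\frac{\max_q q^n(y^n)}{Z_n},\qquad Z_n=\sum_{y^n}\max_q q^n(y^n)\le Cn^{(K-1)/2}.
\]
The bound on $Z_n$ is classical \cite{kt,shtarkov}. Codebooks drawn from mixtures appear in \cite{kz}, and codebooks drawn from $\mu_n$ appear in \cite{mw}.

For $1\le n<N$, let $\Cod_n\subset\Y^n$ be the set of at most $M_n$ words given by Lemma~\ref{lem:cover} below. It is a suitable realization of $M_n$ independent draws from $\mu_n$. Let $\Cod_0$ consist of the empty word, and let $\Cod_N=\emptyset$. The dictionary and the parser are
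\begin{equation}\label{eq:code}
\Dic^*=\{ya:\ y\in\Cod_n,\ 0\le n<N,\ a\in\Y\},\qquad
\ell^*=\min\{n\ge1:\ \Cod_n\text{ does not cover }x^n\}.
\end{equation}
When the parser stops at time $n$, some $y\in\Cod_{n-1}$ covers $x^{n-1}$. The encoder sends the index of $ya$, where $d(x_n,a)=0$. Hence the distortion constraint holds for every stream. Also $|\Dic^*|\le K+M/2\le M$ for large $M$.

The dictionary depends only on $K$ and $M$. It does not depend on $\X$, $P$, $d$ or $D$.

\section{Main Results}\label{sec:main}
\begin{Theorem}[Minimax Redundancy]\label{thm:main}
Let $K\ge2$ and $0<D<1-1/K$.
\begin{enumerate}
\item[(a)] For large $M$, every finite $\X$, every admissible $d$ and every $P$, the code \eqref{eq:code} satisfies
\[
\frac{L}{\E\ell^*}\le R(P,D)+\kappa R(P,D)\frac{\log L}{L}+C\,\frac{\log\log L}{L}.
\]
\item[(b)] For every dictionary of at most $M$ words, there are an admissible $d$ and a source $P$ on $K$ letters such that every parser, even one that depends on $P$, satisfies
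\[
\frac{L}{\E\ell}\ge R(P,D)+(\kappa-o(1))\Rm\frac{\log L}{L}.
\]
The $o(1)$ term depends only on $K$, $D$ and $M$.
\end{enumerate}
Consequently,
\[
\lim_{M\to\infty}\frac{\log M}{\log\log M}\,\mathrm{Red}_M(D)=\left(1+\frac K2\right)\Rm .
\]
\end{Theorem}

For comparison, we restate the lower bound of Mahmood and Wagner \cite{mw} in terms of codebook size. Appendix~\ref{app:block} gives a short proof.

\begin{Proposition}\label{prop:block}
Let $\X=\Y$, let $d$ be Hamming distortion, and let $P=(1-D,\frac D{K-1},\dots,\frac D{K-1})$. Every $D$-semifaithful FV prefix code with at most $M$ reproduction words, of any blocklength, has expected rate at least $R(P,D)+c/\sqrt{L}$.
\end{Proposition}

The next result shows that Theorem~\ref{thm:main} needs the uniform bound on $d$. It is proved in Appendix~\ref{app:unb}.

\begin{Proposition}\label{prop:unb}
Let $K=4$ and $0<D<1/2$. There is a source $P$ on four letters with the following property. For every large $M$ there is a distortion measure with values in $[0,L^2+1]$ and a zero in every row, under which every VF code with at most $M$ words has $L/\E\ell\ge R(P,D)+c/\sqrt L$.
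\end{Proposition}

\begin{Theorem}[Overflow Probability]\label{thm:over}
Let $\X$ be finite, $d$ admissible, $0<D<1-1/K$, and $P$ arbitrary.
\begin{enumerate}
\item[(a)] Let $M$ be large, depending only on $K$, $D$ and $|\X|$. If $\ell$ is the parser of any VF code with at most $M/L^{K+2|\X|+13}$ words, then
\[
\Pp(\ell^*<t)\le\left(1+\frac1L\right)\Pp(\ell<t)\qquad\text{for all }t\le2L^2 .
\]
\item[(b)] For $r>0$ let
\[
E(r)=\inf_{Q:\ R(Q,D)>r}\frac{\KL(Q\|P)}{R(Q,D)} .
\]
Every sequence of VF codes with at most $M$ words satisfies
\[
\limsup_{M\to\infty}-\frac1L\log\Pp(L/\ell>r)\le E(r).
\]
If $E$ is continuous at $r$, then for the code \eqref{eq:code} the limit exists and equals $E(r)$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The error in Theorem~\ref{thm:over}(a) is multiplicative, so the comparison is meaningful both for fixed and for exponentially small overflow probabilities. In terms of Marton's exponent $E_{\rm M}(r)=\inf\{\KL(Q\|P):R(Q,D)>r\}$ \cite{marton}, we have $E(r)=\inf_{r'\ge r}E_{\rm M}(r')/r'$. This can be strictly less than $E_{\rm M}(r)/r$. For a Bernoulli$(p)$ source with Hamming distortion and $0<p<D<1/2$, the latter diverges as $r\to0$, while $E(r)$ stays bounded. Unlike its lossless counterpart, $\rho(x^n)$ can decrease when letters are appended, so a short prefix can force the parser to stop.
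\end{Remark}

\section{Preliminary Results}\label{sec:pre}
For every distribution $Q$, the function $R(Q,\cdot)$ is convex and nonincreasing, and $R(Q,0)\le\log K$. Hence its slope at $D$ is at least $-\lb$, and
\begin{equation}\label{eq:lip}
R(Q,D)\le R(Q,D')+\lb\,(D'-D)_+\qquad(D'\ge0).
\end{equation}

For a distribution $q$ on $\Y$ and $s\ge0$, define
\[
\Lambda_x(s)=-\log\sum_yq(y)e^{-s(d(x,y)-D)},\qquad
V_s(y|x)=q(y)e^{\Lambda_x(s)-s(d(x,y)-D)} .
\]
Then $V_s$ is a channel. Under $V_s(\cdot|x)$, the distortion $d(x,Y)$ has mean $D+\Lambda_x'(s)$ and variance $-\Lambda_x''(s)$.

Suppose $R(P,D)>0$. The optimality conditions for the rate-distortion problem \cite[Thm.~9.4.1]{gallager}, \cite{kv} give an output distribution $q$ and a slope $\lambda\in(0,\lb]$ such that the functions $\jmath(x)=\Lambda_x(\lambda)$ and $\delta(x)=\Lambda'_x(\lambda)$ satisfy
\begin{gather}
\E_P\,\jmath(X)=R(P,D),\qquad \E_P\,\delta(X)=0,\qquad |\jmath|\le\lb,\qquad|\delta|\le1,\label{eq:tilt}\\
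\E_P\,e^{\jmath(X)-\lambda(d(X,y)-D)}\le1\qquad\text{for all }y\in\Y.\label{eq:kkt}
\end{gather}
Both functions are defined on all of $\X$, and $\jmath$ is the $D$-tilted information.

If $R(P,D)=0$, some letter $y_0$ has $\E_Pd(X,y_0)\le D$. We then set $\jmath=0$ and $\delta(x)=d(x,y_0)-\E_Pd(X,y_0)$, so that \eqref{eq:tilt} still holds.

The following lemma replaces the assumption of a bounded Hessian.

\begin{Lemma}[Semiconcavity]\label{lem:key}
Let $\jmath$ and $\delta$ be associated with $P$. For every distribution $Q$ on $\X$,
\[
R(Q,D)\big(R(Q,D)-\E_Q\,\jmath\big)\le C\,(\E_Q\,\delta)^2 .
\]
\end{Lemma}

In particular, $R(Q,D)^2\le(\E_Q\jmath)^2+2C(\E_Q\delta)^2$, with equality at $Q=P$. So at every $P$, the function $R(\cdot,D)^2$ is touched from above by a quadratic with uniformly bounded coefficients.

\begin{proof}
Write $r=R(Q,D)$, $j=\E_Q\jmath$ and $u=\E_Q\delta$. If $R(P,D)=0$, then $j=0$ and the constant output $y_0$ has distortion at most $D+u$ under $Q$. By \eqref{eq:lip}, $r\le\lb|u|$, and the claim follows.

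Now let $R(P,D)>0$. Put $F(s)=\E_Q\Lambda_X(s)$, $v(s)=-F''(s)$ and $v=v(\lambda)$. Then $F(0)=0$, $F(\lambda)=j$ and $F'(\lambda)=u$. Since $0\le d\le1$, we have $V_s\le e^{|s-t|}V_t$ pointwise. A variance is the least mean squared deviation from a constant, so
\begin{equation}\label{eq:var}
e^{-|s-\lambda|}v\le v(s)\le e^{|s-\lambda|}v .
\end{equation}
With input $Q$, the channel $V_s$ has distortion $D+F'(s)$, and its mutual information is at most
\[
\E_Q\KL\big(V_s(\cdot|X)\|q\big)=F(s)-sF'(s).
\]
Taking $s=\lambda$ and using \eqref{eq:lip} gives $r\le j-\lambda u+\lb u_+$. By \eqref{eq:var}, $j-\lambda u=\int_0^\lambda s\,v(s)\,ds\le e^{\lambda}v$. With $A=e^{\lb+1}$ we obtain the two bounds
\begin{equation}\label{eq:two}
r-j\le\lb|u|,\qquad r\le Av+\lb|u| .
\end{equation}
If $v\le A|u|$, they give $r(r-j)\le(A^2+\lb)\lb u^2$.

Suppose instead that $v>A|u|$. By \eqref{eq:var}, $v(s)\ge v/A$ on $[0,\lambda+1]$, so $F'(\lambda+1)\le u-v/A<0$. The concave function $F$ therefore attains its maximum over $[0,\infty)$ at some $s_*\in[0,\lambda+1]$, where $F'(s_*)\le0$ and $s_*F'(s_*)=0$. The channel $V_{s_*}$ meets the distortion constraint, and hence
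\[
r\le F(s_*)\le j+u(s_*-\lambda)-\frac{v}{2A}(s_*-\lambda)^2\le j+\frac{Au^2}{2v}.
\]
By \eqref{eq:two}, $r\le(A+\lb)v$. Thus $r(r-j)\le A(A+\lb)u^2/2$.
\end{proof}

Ball estimates with the prefactor $n^{-1/2}$ are due to Yang and Zhang \cite{yz}. We need a version that holds for all sequences, including those for which the tilted distortion has almost no variance.

\begin{Lemma}[Measure of a Ball]\label{lem:ball}
For all $n\ge1$ and all $x^n$, we have $\mu_n(B(x^n))\ge c\,n^{-K/2}e^{-\rho(x^n)}$.
\end{Lemma}

\begin{proof}
The ball is nonempty, and every word has measure at least $K^{-n}/Z_n$. This settles $n\le16/D$.

For larger $n$, let $D'=D-8/n\ge D/2$ and $\rho'=nR(Q_{x^n},D')$. The slope at $D'$ is at least $-2\lb$, so $\rho'\le\rho(x^n)+16\lb$. If $\rho'=0$, the ball contains a constant word, which has measure $1/Z_n$, and we are done.

Otherwise take $q$, $\lambda\le2\lb$ and $V_\lambda$ for the source $Q_{x^n}$ at level $D'$. Draw $Y_i\sim V_\lambda(\cdot|x_i)$ independently, and put $G=\sum_id(x_i,Y_i)-nD'$. By \eqref{eq:tilt}, $G$ has mean zero. Its variance $\sigma^2$ is at most $n/4$. A change of measure gives
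\[
q^n(B(x^n))=e^{-\rho'}\,\E\big[e^{\lambda G}\mathbf 1\{G\le8\}\big]\ge e^{-\rho(x^n)-32\lb}\,\Pp(|G|\le8).
\]
If $\sigma^2\le32$, Chebyshev's inequality gives $\Pp(|G|\le8)\ge1/2$. If $\sigma^2>32$, we apply the Berry--Esseen theorem for independent summands, which holds with constant $1$. The centered summands are bounded by $1$, so the error in the distribution function is at most $1/\sigma$. Therefore
\[
\Pp(|G|\le8)\ge\frac{16}{\sigma}\cdot\frac{e^{-1}}{\sqrt{2\pi}}-\frac2\sigma\ge\frac1{3\sigma}.
\]
In both cases the probability is at least $1/(2\sqrt n)$. Finally, $\mu_n\ge q^n/Z_n$.
\end{proof}

The next lemma provides one codebook for all source alphabets and distortion measures. Counting distortion measures by VC dimension is an idea of Mahmood and Wagner \cite{mwud,mw}.

\begin{Lemma}[Simultaneous Type Covering]\label{lem:cover}
Let $M$ be large, depending only on $K$, and let $1\le n<N$. There is a set $\Cod_n\subset\Y^n$ of at most $M_n$ words such that the following hold for all $\X$, $d$, $D$ and $x^n$.
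\begin{enumerate}
\item[(i)] If $M_n\mu_n(B(x^n))\ge N^3$, then $\Cod_n$ covers $x^n$.
\item[(ii)] If $M_n\mu_n(B(x^n))\ge3\log N$, then $\Cod_n$ covers all but a fraction at most $2N^{-3}$ of the type class of $x^n$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\mathcal B$ be the family of sets $\{y^n:\sum_ia_i(y_i)\le0\}$, where $a_i:\Y\to\mathbb R$. It contains every distortion ball and is invariant under permutations of the coordinates. Its members are cut from $K^n$ points of $\mathbb R^{nK}$ by homogeneous halfspaces, a class of VC dimension $nK$. Sauer's lemma \cite{sauer} gives
\[
|\mathcal B|\le(K^n+1)^{nK}\le e^{K^2N^2}.
\]

Draw $M_n$ words independently from $\mu_n$. A set $B\in\mathcal B$ with $M_n\mu_n(B)\ge N^3$ is missed with probability at most $e^{-N^3}$.

Now suppose $3\log N\le M_n\mu_n(B)<N^3$. Let $U_B$ be the fraction of permutations $\pi$ for which $\pi B$ is missed. Since $\mu_n$ is permutation invariant, $\E U_B\le N^{-3}$. Every type class $T\subset\Y^n$ has $\mu_n(T)\ge(n+1)^{-K}/Z_n\ge N^{-2K}$. So a given word of $T$ belongs to $\pi B$ for a fraction
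\[
\frac{|T\cap B|}{|T|}\le\frac{\mu_n(B)}{\mu_n(T)}\le\frac{N^{2K+3}}{M_n}=:b
\]
of the permutations. Replacing one codeword thus changes $U_B$ by at most $b$. McDiarmid's inequality \cite{mcd} gives
\[
\Pp(U_B>2N^{-3})\le\exp\left(-\frac{2N^{-6}}{M_nb^2}\right)=\exp\big(-2M_nN^{-4K-12}\big)\le e^{-N^3}.
\]
The last step holds because $M_n$ grows faster than any power of $N$.

Since $e^{K^2N^2-N^3}<1$, some realization avoids all these events. It satisfies (i). For (ii), the sets $\pi B(x^n)$ are the balls around the permutations of $x^n$, so $U_{B(x^n)}$ is the uncovered fraction of the type class. When $M_n\mu_n(B(x^n))\ge N^3$, this fraction is zero by (i).
\end{proof}

The last lemma is the basis of the converses.

\begin{Lemma}\label{lem:kraft}
Consider a VF code with at most $M$ words.
\begin{enumerate}
\item[(i)] Suppose $f:\X\to\mathbb R$ and $s\ge0$ satisfy $\E e^{f(X)-s(d(X,y)-D)}\le1$ for all $y$. Then $\E\exp\big(\sum_{i\le\ell}f(X_i)\big)\le M$. This part does not need $d\le1$.
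\item[(ii)] For every type class $T\subset\X^n$, the fraction of sequences in $T$ on which $\ell\ge n$ is at most $(n+1)^{|\X|}Me^{-nR(Q_T,D)}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) For a dictionary word $y$ of length $n$,
\[
\E\Big[e^{\sum_{i\le n}f(X_i)}\mathbf 1\{y\in B(X^n)\}\Big]\le\prod_{i\le n}\E e^{f(X)-s(d(X,y_i)-D)}\le1 .
\]
Every phrase is covered by some word, so summing over $y$ proves the claim.

(ii) We may assume $R(Q_T,D)>0$. Run the code on the i.i.d.\ source $Q_T$. Let $\jmath$ be its tilted information, and let $J_k=\sum_{i\le k}\jmath(X_i)$. Since $\E e^{\jmath(X)}\ge e^{R(Q_T,D)}\ge1$, the process $e^{J_k}$ is a submartingale. By (i), \eqref{eq:kkt} and optional sampling,
\[
M\ge\E e^{J_\ell}\ge\E e^{J_{\ell\wedge n}}\ge e^{nR(Q_T,D)}\,Q_T^n\big(T\cap\{\ell\ge n\}\big).
\]
The claim follows because $Q_T^n$ is uniform on $T$ and $Q_T^n(T)\ge(n+1)^{-|\X|}$.
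\end{proof}

\section{Proofs of the Theorems}\label{sec:proof}
\subsection{Threshold Design}
For $n<N$, Lemma~\ref{lem:ball} gives
\[
M_n\mu_n(B(x^n))\ge\frac{c\,e^{L-\rho(x^n)}}{n^{\kappa}\log L}.
\]
Define two thresholds,
\[
\gamma_n=L-\kappa\log n-3\log\log L,\qquad \gamma^-=L-(K+9)\log L .
\]
The right side above is at least $c\log^2L$ when $\rho(x^n)\le\gamma_n$. It is at least $cL^7/\log L$ when $\rho(x^n)\le\gamma^-$. An i.i.d.\ sequence is uniform given its type class. So for large $M$, all $n<N$ and all $P$, Lemma~\ref{lem:cover} yields
\begin{gather}
\Pp\big(\rho(X^n)\le\gamma_n\text{ and }\Cod_n\text{ does not cover }X^n\big)\le2N^{-3},\label{eq:most}\\
\rho(x^n)\le\gamma^-\ \Longrightarrow\ \Cod_n\text{ covers }x^n.\label{eq:all}
\end{gather}

\subsection{Coding Rate Analysis}
We prove Theorem~\ref{thm:main}(a). Write $R=R(P,D)$ and set
\[
m=\left\lceil\frac{2L}{R+1/L}\right\rceil\le N,\qquad\gamma=\gamma_m,\qquad
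\tau=m\wedge\min\{n\ge1:\rho(X^n)>\gamma\}.
\]
For large $M$ we have $L/2\le\gamma\le L$. If $n<\tau$, then $\rho(X^n)\le\gamma\le\gamma_n$. By \eqref{eq:most}, $\Pp(\ell^*<\tau)\le2N^{-2}$. Since $1\le\tau\le N$,
\begin{equation}\label{eq:elltau}
\E\ell^*\ge\E\tau-2/N\ge(1-L^{-2})\,\E\tau .
\end{equation}

Let
\[
J_n=\sum_{i\le n}\jmath(X_i),\qquad\tilde J_n=J_n-nR,\qquad S_n=\sum_{i\le n}\delta(X_i).
\]
Lemma~\ref{lem:key} with $Q=Q_{X^n}$, multiplied by $n^2$, reads
\[
\rho(X^n)\big(\rho(X^n)-J_n\big)\le CS_n^2 .
\]
If $\rho(X^\tau)>\gamma$, this gives $J_\tau\ge\gamma-CS_\tau^2/\gamma$. Otherwise $\tau=m$, and
\[
J_\tau+\frac\tau L=m\Big(R+\frac1L\Big)+\tilde J_\tau\ge2\gamma+\tilde J_\tau\ge\gamma-\frac{\tilde J_\tau^2}{4\gamma}.
\]
Hence, on every sample path,
\[
\gamma\le J_\tau+\frac\tau L+\frac{CS_\tau^2+\tilde J_\tau^2}{\gamma}.
\]
The stopping time $\tau$ is bounded. Wald's identities and \eqref{eq:tilt} give $\E J_\tau=R\,\E\tau$, $\E S_\tau^2\le\E\tau$ and $\E\tilde J_\tau^2\le\lb^2\E\tau$. Therefore
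\[
\gamma\le\Big(R+\frac CL\Big)\E\tau .
\]
Combining this with \eqref{eq:elltau}, $R\le\log K$ and $L-\gamma\le C\log L$, we get
\[
\frac{L}{\E\ell^*}\le\frac L\gamma\Big(R+\frac CL\Big)\le R+\frac{R(L-\gamma)}{L}+\frac CL
=R+\frac{R(\kappa\log m+3\log\log L)}{L}+\frac CL .
\]
If $R=0$ we are done. If $R>0$, then $m\le CL/R$, so
\[
R\log m\le R\log L+R\log(C/R)\le R\log L+C .
\]
This proves Theorem~\ref{thm:main}(a).\qed

\subsection{Converse}
We prove Theorem~\ref{thm:main}(b). A packing argument in the style of Rissanen \cite{rissanen} contributes $K/2$ to the coefficient. Joint anticoncentration of tilted information and distortion contributes $1$. The latter device was used for block codes by Tan \cite{tan} and Fan \cite{fan}.

Fix a small $\eta>0$. In this subsection, constants and $o(1)$ terms may also depend on $\eta$, but not on the code. We write $\|\cdot\|$ for the maximum norm and $\nu(z)\in\mathbb Z^K$ for the vector of letter counts of a word $z$.

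\emph{Step 1: a family with $K$ parameters.} Let $\X=\Y$ and $D<\Delta<1-1/K$. Take the admissible measure $d(x,y)=(D/\Delta)\mathbf 1\{x\ne y\}$, for which $B(x^n)$ is the Hamming ball of radius $n\Delta$. Let $W$ be the $K$-ary symmetric channel with error probability $\Delta$. For a positive distribution $q$, let $P=qW$. Fano's inequality is tight for this source, so
\[
R:=R(P,D)=H(P)-\psi(\Delta)=I(q,W).
\]
Put
\[
\jmath(x)=-\log P(x)-\psi(\Delta),\qquad J_n=\sum_{i\le n}\jmath(x_i),\qquad
\beta=\log\frac{(1-\Delta)(K-1)}{\Delta}>0 .
\]
Then $\E\jmath(X)=R$ and $W(x|y)=\exp\big(-\psi(\Delta)-\beta(\mathbf 1\{x\ne y\}-\Delta)\big)$. Consequently
\begin{equation}\label{eq:com}
P^n(x^n)=W^n(x^n|y^n)\,e^{-J_n+\beta G},\qquad G=\sum_{i\le n}\mathbf 1\{x_i\ne y_i\}-n\Delta .
\end{equation}

Choose $q_0$ close to uniform with $q_0(1)\ne q_0(2)$, and choose $\Delta_0$ slightly above $D$. We restrict $(q,\Delta)$ to a compact neighborhood of $(q_0,\Delta_0)$ on which $q$ is positive, $D<\Delta<1-1/K$, $P(1)\ne P(2)$ and $R\ge\Rm-\eta$.

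For fixed $q$, the function $\Delta\mapsto I(q,W)$ is convex, is positive below $1-1/K$, and vanishes at $1-1/K$. It is therefore strictly decreasing. By continuity and the intermediate value theorem, the pairs $(q,R)$ fill a neighborhood of their value at $(q_0,\Delta_0)$. So the vectors $\theta=q/R$ fill a cube $\Theta\subset\mathbb R^K$.

\emph{Step 2: choice of the source.} Let $w=\sqrt L\log L$. Given a dictionary $\Dic$, let
\[
\Dic_\theta=\{y\in\Dic:\|\nu(y)-L\theta\|\le w\log L\}.
\]
A grid in $\Theta$ has at least $c(\sqrt L/\log^2L)^K$ points whose sets $\Dic_\theta$ are disjoint. Fix one with
\begin{equation}\label{eq:few}
|\Dic_\theta|\le CML^{-K/2}\log^{2K}L ,
\end{equation}
together with the corresponding $P$ and $d$. Let $\ell$ be any parser. We will show that, for large $M$,
\begin{equation}\label{eq:goal}
\E J_\ell\le L-(\kappa-2\eta)\log L .
\end{equation}
We may assume $\E J_\ell\ge L-\kappa\log L$, since otherwise \eqref{eq:goal} already holds.

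\emph{Step 3: regular phrases.} By \eqref{eq:com}, Lemma~\ref{lem:kraft}(i) applies with $f=\jmath$ and $s=\beta\Delta/D$. So $\E e^{J_\ell-L}\le1$. It follows that $R\,\E\ell=\E J_\ell\le L$ and $\E(J_\ell-L)_+\le1$, and hence $\E|J_\ell-L|\le\kappa\log L+2$. Wald's second identity gives $\E\|\nu(X^\ell)-\ell P\|^2\le\E\ell\le CL$.

Call $x^n$ \emph{regular} if $|J_n-L|\le w$ and $\|\nu(x^n)-nP\|\le w$. By Markov's inequality, $X^\ell$ is regular with probability $1-o(1)$. A regular sequence has $|J_n-nR|\le Cw$, and therefore
\begin{equation}\label{eq:len}
|n-L/R|\le Cw .
\end{equation}

Let $g=L-(\kappa-\eta)\log L$. For $y\in\Dic$ of length $n$, let $\mathcal A_y$ be the set of regular $x^n$ with $G\le0$ and $J_n\ge g$. Then
\begin{equation}\label{eq:union}
\Pp(J_\ell\ge g)\le o(1)+\sum_{y\in\Dic}P^{|y|}(\mathcal A_y),
\end{equation}
and only words whose length satisfies \eqref{eq:len} contribute. Write $\Pp_y$ for the law $W^n(\cdot|y)$ of $X^n$.

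\emph{Step 4: words outside $\Dic_\theta$.} By \eqref{eq:len}, such a word has $\|\nu(y)-nq\|\ge w\log L-Cw$. Under $\Pp_y$, the mean of $\nu(X^n)-nP$ is
\[
(\nu(y)-nq)W=\Big(1-\frac{K\Delta}{K-1}\Big)(\nu(y)-nq).
\]
Its norm is at least $2w$ for large $M$. Hoeffding's inequality gives $\Pp_y(\mathcal A_y)\le e^{-2w^2/n}\le e^{-c\log^2L}$. By \eqref{eq:com}, these words contribute at most $Me^{-g}e^{-c\log^2L}=o(1)$ to \eqref{eq:union}.

\emph{Step 5: words in $\Dic_\theta$.} Such a word contains each letter at least $cL$ times. We claim that every unit square has probability at most $C/L$ for the pair $(J_n,G)$ under $\Pp_y$.

Condition on the set $\mathcal I$ of positions where both $y_i$ and $X_i$ lie in $\{1,2\}$, and on all $X_i$ with $i\notin\mathcal I$. Except with probability $e^{-cL}$, the set $\mathcal I$ has at least $cL$ positions with $y_i=1$ and at least $cL$ with $y_i=2$. For $a=1,2$, let $U_a$ count the positions in $\mathcal I$ with $y_i=a\ne X_i$. These are conditionally independent binomial variables, with success probability bounded away from $0$ and $1$. So each value of $(U_1,U_2)$ has conditional probability at most $C/L$. Up to additive terms fixed by the conditioning,
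\[
G=U_1+U_2,\qquad J_n=(U_1-U_2)\log\frac{P(1)}{P(2)} .
\]
Thus a unit square corresponds to at most $C$ values of $(U_1,U_2)$, which proves the claim.

Tiling the region $\{J_n\ge g,\ G\le0\}$ by unit squares and using \eqref{eq:com}, we get
\[
P^n(\mathcal A_y)\le\frac CL\,e^{-g}\sum_{i,k\ge0}e^{-i-\beta k}\le\frac CL\,e^{-g}.
\]
By \eqref{eq:few}, these words contribute at most $CL^{-\eta}\log^{2K}L=o(1)$ to \eqref{eq:union}.

\emph{Step 6: conclusion.} We have shown that $\Pp(J_\ell\ge g)=o(1)$. Hence
\[
L-\E J_\ell\ge(L-g)\,\Pp(J_\ell<g)-\E(J_\ell-L)_+\ge(\kappa-\eta-o(1))\log L,
\]
which gives \eqref{eq:goal}. Since $0<R\,\E\ell=\E J_\ell\le L$,
\[
\frac{L}{\E\ell}-R=R\,\frac{L-\E J_\ell}{\E J_\ell}\ge(\Rm-\eta)(\kappa-2\eta)\frac{\log L}{L}.
\]
As $\eta$ is arbitrary, this proves Theorem~\ref{thm:main}(b). Together with part (a) and $R(P,D)\le\Rm$, it gives the limit for \eqref{eq:minimax}.\qed

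\subsection{Overflow Analysis}
We prove Theorem~\ref{thm:over}. For $t\le2L^2$, let $\mathcal H_t$ be the event that $\rho(X^k)>\gamma^-$ for some $k<t$. By \eqref{eq:all},
\begin{equation}\label{eq:incl}
\{\ell^*<t\}\subset\mathcal H_t .
\end{equation}

(a) Apply Lemma~\ref{lem:kraft}(ii) to the competing code and to a type class of length $k<t$ on which $\rho>\gamma^-$. The fraction of that class on which $\ell\ge k$ is at most
\[
N^{|\X|}\cdot ML^{-K-2|\X|-13}\cdot e^{-\gamma^-}=N^{|\X|}L^{-2|\X|-4}.
\]
For each $k<t$, these classes have total probability at most $\Pp(\mathcal H_t)$. Summing over $k$ and using $N\le3L^2$,
\[
\Pp(\mathcal H_t,\ \ell\ge t)\le N^{|\X|+1}L^{-2|\X|-4}\,\Pp(\mathcal H_t)\le\frac{\Pp(\mathcal H_t)}{2L}
\]
for large $M$. Thus $\Pp(\ell<t)\ge(1-\frac1{2L})\Pp(\mathcal H_t)$, and \eqref{eq:incl} gives the claim.

(b) Let $t=L/r$, which is at most $2L^2$ for large $M$. Consider a type class $T$ of length $k<t$ with $kR(Q_T,D)>\gamma^-$. It has $R(Q_T,D)>r\gamma^-/L$, so
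\[
P^k(T)\le e^{-k\KL(Q_T\|P)}\le\exp\big(-\gamma^-E(r\gamma^-/L)\big).
\]
There are at most $N^{|\X|+1}$ such classes, and $\gamma^-/L\to1$. By \eqref{eq:incl}, the code \eqref{eq:code} has exponent at least $E(r)$ whenever $E$ is continuous at $r$.

For the converse, take any $Q$ with $R(Q,D)>r$ and $\KL(Q\|P)<\infty$. If there is none, then $E(r)=\infty$ and there is nothing to prove. Choose $\eta>0$ with $(1+\eta)r<R(Q,D)$, and put
\[
k=\lfloor(1+\eta)L/R(Q,D)\rfloor<t .
\]
Choose type classes $T\subset\X^k$ with $Q_T\to Q$ and with $Q_T$ supported within the support of $Q$. By continuity, $kR(Q_T,D)=(1+\eta+o(1))L$. For large $M$, Lemma~\ref{lem:kraft}(ii) shows that any code with at most $M$ words stops before time $k$ on at least half of $T$. Therefore
\[
\Pp(L/\ell>r)\ge\tfrac12(k+1)^{-|\X|}e^{-k\KL(Q_T\|P)} .
\]
The exponent is thus at most $(1+\eta)\KL(Q\|P)/R(Q,D)$. Let $\eta\to0$ and take the infimum over $Q$.\qed

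\section{Conclusion}\label{sec:con}
For finite-alphabet memoryless sources, admissible distortion measures and a fixed level $0<D<1-1/K$, we found the minimax redundancy of VF lossy codes, including its leading constant. At equal numbers of codewords it is, up to a logarithmic factor, at most the square of the redundancy of FV codes. One dictionary attains it, and also attains the optimal overflow exponent at its continuity points. That dictionary comes from a random selection, and we give no efficient search procedure for it. Two other questions remain open here: the minimax constant for each fixed distortion measure, and whether Lemma~\ref{lem:key} has an analogue for Markov sources.

\appendix
\section{Proof of Proposition~\ref{prop:block}}\label{app:block}
Here $R(P,D)=0$ and $H(P)=\psi(D)$. A Hamming ball of radius $nD$ has at most $e^{n\psi(D)}$ points. A code of blocklength $n$ therefore uses at least $e^{n\Rm}>1$ words. This gives $n\le L/\Rm$, and it shows that the expected description length is at least $\log2$.

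Let $Y^n$ be the reproduction and $T$ the type class of $X^n$. Given $T$, each value of $Y^n$ has probability at most $e^{n\psi(D)}/|T|$. So the expected length is at least
\[
H(Y^n|T)\ge\E\big(\log|T|-n\psi(D)\big)_+\ge n\,\E\big(H(Q_{X^n})-H(P)\big)_+-K\log(n+1).
\]
The distribution $P$ is positive and not uniform. Hence $\sqrt n\,(H(Q_{X^n})-H(P))$ converges in law to a nondegenerate centered normal variable. By Fatou's lemma, the right side is at least $c\sqrt n$ for large $n$. The bound $\log2$ covers the remaining $n$. The rate is thus at least $c/\sqrt n\ge c\sqrt{\Rm/L}$.\qed

\section{Proof of Proposition~\ref{prop:unb}}\label{app:unb}
Let $\X=\Y=\{0,1\}^2$ and $X=(X',X'')$, where $X'$ is uniform and $X''$ is an independent Bernoulli$(D)$ variable. Take
\[
d(x,y)=L^2\,\mathbf 1\{x'\ne y'\}+\mathbf 1\{x''\ne y''\}.
\]
The reproduction $(X',0)$ shows that $R(P,D)\le\log2$.

Let $a=\log2-2/L$ and $\beta=\log\frac{1-D}{D}$. For large $M$, two pairs satisfy the hypothesis of Lemma~\ref{lem:kraft}(i):
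\begin{itemize}
\item For $f=a$ and $s=1/L$, the expectation is at most $e^{-1/L}(1+e^{-L})\le1$.
\item For $f(x)=a+\beta(x''-D)$ and $s=\beta$, it equals $e^{-2/L}(1+e^{-\beta L^2})\le1$.
\end{itemize}
Put $S_n=\sum_{i\le n}(X_i''-D)$. Adding the two conclusions gives $\E e^{a\ell+\beta(S_\ell)_+}\le2M$. By Jensen's inequality,
\begin{equation}\label{eq:unb}
a\,\E\ell+\beta\,\E(S_\ell)_+\le L+\log2 .
\end{equation}

We claim that $a\,\E\ell\le L-c\sqrt L$. We may assume $a\,\E\ell\ge L-\sqrt L$. The first pair gives $\E(a\ell-L)_+\le1$, so $\E|a\ell-L|\le\sqrt L+2$. Let $m=\lfloor L\rfloor$. Since $am\le0.7L$, Markov's inequality gives $\Pp(\ell<m)\le C/\sqrt L$. The process $(S_n)_+$ is a submartingale. By optional sampling, the Cauchy--Schwarz inequality and the central limit theorem,
\[
\E(S_\ell)_+\ge\E(S_{\ell\wedge m})_+\ge\E(S_m)_+-\sqrt{m\,\Pp(\ell<m)}\ge c\sqrt L .
\]
The claim now follows from \eqref{eq:unb}. Therefore, for large $M$,
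\[
\frac{L}{\E\ell}\ge a\left(1+\frac c{\sqrt L}\right)\ge\log2+\frac{c}{2\sqrt L}\ge R(P,D)+\frac{c}{2\sqrt L}.
\]
This completes the proof.\qed

\end{document}
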